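# Minimum-norm recovery of a generic teacher: the exact number of random inputs at which it becomes possible, for d ≥ 3

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A wide neural network fits a finite training set in many ways, and minimizing the weight norm is a standard rule for choosing among them. In the *teacher-student* setting this rule can succeed perfectly: the student neurons align with those of the teacher, and the test loss is zero. Two questions follow: (1) how many random inputs are needed before this can happen at all, and (2) does a wider student need more of them?

Song and Lee [2022] considered one-hidden-layer ReLU networks on the circle. Their sufficient condition for recovery is three inputs in every *sector*, that is, every linear region of the teacher. They observed recovery at a sample size where their probability bound is vacuous, suggested that the condition can be weakened, and conjectured an extension to higher dimensions. They also remarked that student neurons may point opposite to teacher neurons, provided that the reversed neurons sum to zero.

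We show that this last remark decides how far the sample size can be reduced. Let the teacher be $\sum_{j=1}^{m_0}a_j\sigma(\langle b_j,x\rangle)$, with $m_0\ge2$ and input dimension $d\ge 3$, and let the student have width $m\ge m_0$. For almost every choice of teacher directions, minimum-norm interpolation of $n$ uniformly random inputs recovers the teacher with positive probability if and only if

$$
n\ \ge\ \begin{cases} m_0d & \text{if the vectors } a_jb_j \text{ lie in an open half-space},\\ m_0d+\min\{m-m_0,\ d\} & \text{otherwise.}\end{cases} \tag{1}
$$

In the first case over-parameterization does not move the threshold. In the second case, which is exactly the case that permits reversed neurons, each of the first $d$ extra neurons costs one input, and further neurons cost nothing. The threshold is attained with inputs in only $m_0+1$ sectors. It concerns positive probability, and we do not claim that recovery is likely at this sample size.

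## 2 Related Works

Specialization of student neurons was studied by Saad and Solla [1995]. Our starting point is Song and Lee [2022], whose model we use and whose Remark 4.4 describes the reversed neurons.

Akiyama and Suzuki [2021] proved that, given polynomially many random inputs, regularized minimizers approach an orthogonal teacher with positive output weights. Wang et al. [2022] gave sufficient conditions for exact recovery, and found a phase transition at $n=2d$ for a planted linear model and a student with a skip connection. These results concern high probability. They do not locate the point below which recovery has probability zero. The convex duality behind them is developed by Bach [2017], Pilanci and Ergen [2020] and Del Grande et al. [2026], and we use it too.

The closest question is that of Zhang et al. [2024]. They define an optimistic sample size through recovery in a linearized model, and show that it does not grow with the student width. Formula (1) concerns global norm minimization, where width can matter. Bona-Pellissier et al. [2022] study local identifiability from finite samples. Xia and Xu [2025] design inputs that distinguish a network from others of the same width. For a regularized learner, designed inputs can be far fewer than the parameters [Liu and Zhu, 2016], so even the bound $m_0d$ requires more than a parameter count.

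Lemma 4.2 borrows a device from the memorization literature: order the points along a projection, and switch on a linear function with a pair of nearly equal ReLUs [Bubeck et al., 2020; Matena and Raffel, 2022].

## 3 Problem Settings

Let $d\ge2$, $m_0\ge2$ and $\sigma(t)=\max\{t,0\}$. The teacher is

$$
f^*(x)=\sum_{j=1}^{m_0}a_j\sigma(\langle b_j,x\rangle),
$$

where $a_j\neq0$ and the $b_j\in\mathbb S^{d-1}$ are pairwise non-parallel. Put $s_j=\operatorname{sign}a_j$, $u_j=s_jb_j$ and $A=\sum_j|a_j|$. The hyperplanes $b_j^\perp$ are the *walls*, and the components of the complement of their union are the *sectors*.

Given inputs $X=(x_1,\dots,x_n)$ on $\mathbb S^{d-1}$, a *minimum-norm solution* is a bias-free network of width $m\ge m_0$ that agrees with $f^*$ on $X$ and has the least $l_2$ parameter norm. By homogeneity and the AM-GM inequality, this is equivalent to writing

$$
f(x)=\sum_{l=1}^m e_l\,\sigma(\langle w_l,x\rangle),\qquad e_l\in\{\pm1\},\quad w_l\in\mathbb R^d,
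$$

and minimizing the *cost* $\sum_l\|w_l\|$. The teacher is feasible, so the minimum is at most $A$.

**Definition 3.1.** *The inputs $X$ recover the teacher at width $m$ if every minimum-norm solution equals $f^*$ as a function. We write $N(m)$ for the least $n$ such that $n$ independent uniform inputs recover the teacher at width $m$ with positive probability.*

Every network representing $f^*$ has cost at least $A$. This is the gradient-jump argument of Song and Lee: across the wall $b_j^\perp$ the gradient jumps by a vector of length $|a_j|$, and only neurons parallel to $b_j$ contribute. Hence, if some minimum-norm solution represents $f^*$, the teacher itself is a minimum-norm solution. It follows that adding inputs preserves recovery, so the probability of recovery is positive for all $n\ge N(m)$.

**Definition 3.2.** *The teacher is one-sided if some $v$ satisfies $\langle v,u_j\rangle>0$ for all $j$. Otherwise it is reversible.*

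By separation, the teacher is reversible exactly when $0\in\operatorname{conv}\{u_j\}$. Since $\sigma(-t)=\sigma(t)-t$, this means that some weight can be moved from the $b_j$ to the $-b_j$ without changing the function or its cost.

We use three genericity conditions.

- **(G1)** The $b_j$ are linearly independent over $\mathbb Q$.
- **(G2)** If $S,F$ are disjoint sets of indices with $S\ne\emptyset$ and $|F|<d$, then $\sum_{j\in S}a_jb_j\notin\operatorname{span}\{b_j:j\in F\}$.
- **(G3)** No two $b_j$ are orthogonal.

For fixed $(a_j)$, each condition excludes a countable union of null sets, so all three hold for almost every $(b_j)$. Taking $|S|=1$ in (G2) shows that any $d$ or fewer of the $b_j$ are linearly independent.

## 4 Warm up: d inputs in each of m₀ + 1 sectors

We begin with an upper bound that needs no genericity.

**Proposition 4.1.** *For every teacher as in Section 3, there is a nonempty open set of inputs $X$, with $n=(m_0+1)d$, that recover it at every width. In particular, $N(m)\le(m_0+1)d$.*

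**Proof Strategy: Multipliers.** Suppose that no input lies on a wall. For $\lambda\in\mathbb R^n$, define

$$
\eta(w)=\sum_i\lambda_i\sigma(\langle w,x_i\rangle),\qquad g_j=\sum_{i:\langle b_j,x_i\rangle>0}\lambda_ix_i,\qquad \ell=\sum_i\lambda_ix_i,
$$

and write $g=(g_1,\dots,g_{m_0})$. Then $\eta=\langle g_j,\cdot\rangle$ near $b_j$, and $\eta=\langle \ell-g_j,\cdot\rangle$ near $-b_j$.

Call $\lambda$ a *multiplier* if $g_j=u_j$ for all $j$. For a multiplier, every interpolating student satisfies

$$
A=\sum_ja_j\eta(b_j)=\sum_i\lambda_if^*(x_i)=\sum_l e_l\,\eta(w_l). \tag{2}
$$

If a minimum-norm solution satisfies $|\eta(w_l)|\le\|w_l\|$ for every $l$, then (2) forces $e_l\eta(w_l)=\|w_l\|$ for every $l$. We use this to align its neurons with the $\pm b_j$.

Once they are aligned, the error $h=f-f^*$ has the form

$$
h(x)=\sum_j\xi_j\sigma(\langle b_j,x\rangle)+\langle v,x\rangle, \tag{3}
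$$

with $v=0$ if no neuron is reversed. Since $h$ vanishes on $X$,

$$
\sum_j\xi_j\langle b_j,g_j(\lambda)\rangle+\langle v,\ell(\lambda)\rangle=0\qquad\text{for all }\lambda\in\mathbb R^n. \tag{4}
$$

Thus $h=0$ if the linear map $\lambda\mapsto(g,\ell)$ is onto. If no neuron is reversed, it is enough that $\lambda\mapsto g$ is onto.

**A chain of sectors.** Choose a plane onto which the $b_j$ project to pairwise linearly independent vectors. The projections of the $\pm b_j$ give $2m_0$ distinct rays. Going around the plane, somewhere the ray of a vector $-b_i$ is immediately followed by the ray of a vector $+b_{i'}$. Here $i\ne i'$, because $m_0\ge2$.

Take $m_0$ consecutive rays starting there. They lie in an open half-plane and contain one ray from each opposite pair. After relabeling, they come from vectors $\beta_j\in\{\pm b_j\}$ in order, with $\beta_1=-b_1$ and $\beta_2=b_2$.

Choose an orthonormal basis $\tau,\pi$ of the plane such that $\langle\pi,\beta_j\rangle>0$ and the ratios $r_j=\langle\tau,\beta_j\rangle/\langle\pi,\beta_j\rangle$ increase. Pick $\rho_0<r_1<\rho_1<\dots<r_{m_0}<\rho_{m_0}$, and put $t_q=R(\tau-\rho_q\pi)$ for $0\le q\le m_0$. For large $R$,

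$$
\langle t_q,\beta_j\rangle\ge2\quad(q<j),\qquad \langle t_q,\beta_j\rangle\le-2\quad(q\ge j). \tag{5}
$$

Let $S_q$ be the sector containing $t_q$. Only the wall $b_q^\perp$ separates $S_{q-1}$ from $S_q$.

Set $c_j=s_j\beta_j$ and $c_0=c_{m_0+1}=0$. Set $\Gamma_j=0$ if $\beta_j=b_j$ and $\Gamma_j=1$ otherwise, with $\Gamma_0=0$ and $\Gamma_{m_0+1}=1$. Finally, put

$$
Y_q=c_{q+1}-c_q\neq0,\qquad \gamma_q=\Gamma_{q+1}-\Gamma_q\qquad(0\le q\le m_0).
$$

Then $\gamma_0=1$ and $\gamma_1=-1$. As $\sum_q\gamma_q=1$, we can also fix $p\ge2$ with $\gamma_p\ne0$.

**Lemma 4.2.**

1. *Suppose that all inputs lie in $S_0,\dots,S_{m_0}$, and let $V_q=\sum_{x_i\in S_q}\lambda_ix_i$. Then $\lambda$ is a multiplier if and only if some $v$ satisfies $V_q=Y_q+\gamma_qv$ for all $q$. Likewise, $g=0$ if and only if some $v$ satisfies $V_q=\gamma_qv$ for all $q$. In both cases $v=\ell$.*
2. *The vectors $t_q+c_q$ and $t_q+c_{q+1}$ lie in $S_q$, and the function*
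$$
\eta_0(w)=\sum_{q=0}^{m_0}\big[\sigma(\langle t_q+c_{q+1},w\rangle)-\sigma(\langle t_q+c_q,w\rangle)\big]
$$
*satisfies $|\eta_0(w)|\le\max_j|\langle b_j,w\rangle|$ for all $w$.*

**Proof:** By (5), $g_j=\sum_{q<j}V_q$ if $\Gamma_j=0$, and $g_j=\ell-\sum_{q<j}V_q$ if $\Gamma_j=1$. So $g_j=u_j$ is equivalent to $\sum_{q<j}V_q=c_j+\Gamma_j\ell$, and this equation holds trivially for $j=0$ and $j=m_0+1$. Taking differences gives the first equivalence. Dropping the $c_j$ gives the second. Summing over $q$ shows that $v=\ell$.

For part 2, membership in $S_q$ follows from (5). The function $\eta_0$ is even, because $\eta_0(w)-\eta_0(-w)=\langle\sum_qY_q,w\rangle=0$. We may therefore assume $\langle\pi,w\rangle\ge0$, so that $T_q=\langle t_q,w\rangle$ is nonincreasing in $q$. With $C_j=\langle c_j,w\rangle$, regrouping gives

$$
\eta_0(w)=\sum_{j=1}^{m_0}\big[\sigma(T_{j-1}+C_j)-\sigma(T_j+C_j)\big]-\sigma(T_0)+\sigma(T_{m_0}).
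$$

By convexity of $\sigma$, the $j$th bracket is nondecreasing in $C_j$. Replace every $C_j$ by $M=\max_j|C_j|$. The sum telescopes, and

$$
\eta_0(w)\le[\sigma(T_0+M)-\sigma(T_0)]-[\sigma(T_{m_0}+M)-\sigma(T_{m_0})]\le M.
$$

Replacing every $C_j$ by $-M$ gives $\eta_0(w)\ge-M$ in the same way. □

Now fix counts $n_q\ge2$. In each sector $S_q$, split one of the two terms of $\eta_0$ into $n_q-1$ equal parts, and normalize the vectors. This gives inputs $X^0$, with $n_q$ of them in $S_q$, and a multiplier $\lambda^0$ with $\ell=0$ and $\eta=\eta_0$.

**Lemma 4.3.** *There are disjoint open spherical caps $U_j^\pm$ centered at $\pm b_j$, and an open neighborhood $\mathcal O$ of $(X^0,\lambda^0)$, with the following property. If $(X,\lambda)\in\mathcal O$, every input stays in its sector. If moreover $\lambda$ is a multiplier, then for unit vectors $w$,*

$$
\eta(w)=\langle u_j,w\rangle\ \text{ on }U_j^+,\qquad \eta(w)=\langle\ell-u_j,w\rangle\ \text{ on }U_j^-,\qquad |\eta(w)|<1\ \text{ elsewhere}.
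$$

**Proof:** Choose the caps so small that their closures miss every hyperplane $(x_i^0)^\perp$. This remains true for $X$ near $X^0$, which gives the two formulas. On the compact complement of the caps, Lemma 4.2 bounds $|\eta_0|$ by a constant below $1$. Finally, $\eta\to\eta_0$ uniformly on the sphere as $(X,\lambda)\to(X^0,\lambda^0)$. □

We perturb the vectors $z_i=\lambda_ix_i$, keeping each index assigned to its sector. Let $\mathcal Z$ be the affine space of families $(z_i)$ in which the vectors assigned to $S_q$ sum to $Y_q$, for every $q$. Near $z^0=(\lambda_i^0x_i^0)$, a family determines $(X,\lambda)$ continuously once the signs of the $\lambda_i$ are fixed. Every point of $\mathcal Z$ close enough to $z^0$ thus gives $(X,\lambda)\in\mathcal O$, where $\lambda$ is a multiplier with $\ell=0$.

**Proof of Proposition 4.1:** Take $n_q=d$ for all $q$. Since $Y_q\ne0$, some basis of $\mathbb R^d$ sums to $Y_q$. The product over $q$ of the determinants of the vectors assigned to $S_q$ is therefore a nonzero polynomial on $\mathcal Z$. Choose a point near $z^0$ where it does not vanish, and let $(X^*,\lambda^*)\in\mathcal O$ correspond to it.

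At $X^*$, the square linear map $\lambda\mapsto(g,\ell)$ is invertible. Indeed, $g=0$ and $\ell=0$ give $V_q=0$ for all $q$, and hence $\lambda=0$. By continuity of the inverse, every $X$ near $X^*$ has a multiplier with $\ell=0$ and $(X,\lambda)\in\mathcal O$.

By Lemma 4.3, $|\eta(w)|\le\|w\|$, with equality only along the $\pm b_j$. Equation (2) aligns every minimum-norm solution, and (4) shows that it equals $f^*$. □

## 5 Main result: the exact threshold at every width

We now determine how many of the last $d$ inputs in Proposition 4.1 are needed.

**Theorem 5.1.** *Let $d\ge3$ and $m\ge m_0\ge2$, and let the teacher satisfy (G1).*

1. *If the teacher is one-sided, then $N(m)=m_0d$.*
2. *If the teacher is reversible, and either $m\ge m_0+d$ or both (G2) and (G3) hold, then*
$$
N(m)=m_0d+\min\{m-m_0,\ d\}.
$$

*With fewer inputs than these values, almost surely no minimum-norm solution equals $f^*$. This last assertion needs only (G1), and it also holds for $d=2$.*

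**Proof Strategy: Helly's Theorem.** For random inputs, the multipliers form an affine space of dimension $n-m_0d$, or else there are none. Each spare student neuron imposes a convex constraint on this space. When the spare neurons outnumber its dimension, Helly's theorem makes all the constraints hold together. For a reversible teacher this forces $\ell=0$, which is $d$ more equations. For the matching upper bound, we use a different multiplier for each set of neurons that the student might reverse.

### 5.1 Lower bound

**Lemma 5.2.** *Assume (G1). For almost every $X$, no input lies on a wall and the following statements hold.*

1. *If a multiplier exists, then $\lambda\mapsto g$ is onto $\mathbb R^{m_0d}$.*
2. *If a multiplier with $\ell=0$ exists, then $\lambda\mapsto(g,\ell)$ is onto $\mathbb R^{(m_0+1)d}$.*

**Proof:** The statements are unchanged by positive rescaling of the inputs, so we may use Lebesgue measure on $(\mathbb R^d)^n$. Fix a nonempty support $I$ for $\lambda$, and a sector for each $x_i$ with $i\in I$. There are finitely many such choices.

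The multiplier equations read $BZ=U$. Here $B_{ji}=\mathbf 1\{\langle b_j,x_i\rangle>0\}$ is now fixed, $Z$ has rows $\lambda_ix_i$ for $i\in I$, and $U$ has rows $u_j$. For part 2, append a row of ones to $B$ and a zero row to $U$.

If the equations have a solution, then $B$ has full row rank. Otherwise this integer matrix has a nonzero rational left null vector $\mu$, and $\sum_{j\le m_0}\mu_ju_j=0$. Condition (G1) gives $\mu_1=\dots=\mu_{m_0}=0$. The coefficient of an appended row of ones must then vanish too, a contradiction.

On the open set where $\lambda_i\ne0$ for all $i\in I$, the map $(X,\lambda_I)\mapsto BZ$ is consequently a submersion, since its derivative in $X$ alone is onto. The parametric transversality theorem [Guillemin and Pollack, 1974] says that a regular value of a smooth map $F(X,\lambda_I)$ is a regular value of $F(X,\cdot)$ for almost every $X$. Here $F(X,\cdot)$ is linear. So for almost every $X$, it either misses $U$ on that open set or is onto as a linear map. □

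For inputs off the walls, define

$$
K_j=\{w:\langle w,x_i\rangle\langle b_j,x_i\rangle\le0\ \text{ for all }i\},\qquad
D_j=\{v:\langle s_jv-b_j,w\rangle\le\|w\|\ \text{ for all }w\in K_j\}.
$$

The polyhedral cone $K_j$ has $-b_j$ in its interior, and $D_j$ is convex.

**Lemma 5.3.** *Suppose that no input lies on a wall and that the teacher is a minimum-norm solution at width $m_0+k$. For every set $J$ of at most $k$ teacher indices, there is a multiplier with $\ell\in\bigcap_{j\in J}D_j$.*

**Proof:** Consider students with neurons $(s_j,w_j)$ for all $j$, where $w_j$ is near $|a_j|b_j$, and additional neurons $(s_j,w_j')$ for $j\in J$, where $w_j'\in K_j$. Their output at $x_i$ is

$$
\sum_js_j\mathbf 1\{\langle b_j,x_i\rangle>0\}\langle w_j,x_i\rangle+\sum_{j\in J}s_j\mathbf 1\{\langle b_j,x_i\rangle<0\}\langle w'_j,x_i\rangle. \tag{6}
$$

Minimize the cost over all $w_j\in\mathbb R^d$ and $w_j'\in K_j$, subject to (6) being equal to $f^*(x_i)$ for each $i$. This program is convex. The teacher, with $w'_j=0$, is a local minimizer and hence a global one.

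A finite convex objective with affine constraints has Lagrange multipliers at a minimizer [Rockafellar, 1970, Theorem 28.2]. So for some $\lambda$, the teacher minimizes

$$
\sum_j\big(\|w_j\|-s_j\langle g_j,w_j\rangle\big)+\sum_{j\in J}\big(\|w_j'\|-s_j\langle\ell-g_j,w_j'\rangle\big)
$$

over $w_j\in\mathbb R^d$ and $w'_j\in K_j$. Differentiating in $w_j$ gives $g_j=u_j$. Minimality at $w_j'=0$ then gives $\ell\in D_j$. □

**Proof of the lower bound in Theorem 5.1:** Let $X$ satisfy Lemma 5.2, and suppose that some minimum-norm solution at width $m=m_0+k$ equals $f^*$. Then the teacher is a minimum-norm solution. Lemma 5.3 with $J=\emptyset$ gives a multiplier. By Lemma 5.2, the multipliers form an affine space of dimension $r=n-m_0d\ge0$. This proves $n\ge m_0d$.

Now let the teacher be reversible. If $r\ge k$, we are done, so suppose $r<k$. Consider the $m_0$ convex sets of multipliers defined by $\ell\in D_j$. By Lemma 5.3, any $r+1$ or fewer of them have a common point. They lie in an affine space of dimension $r$, so Helly's theorem gives a multiplier with $\ell\in D_j$ for all $j$.

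Taking $w=-b_j$ in the definition of $D_j$ gives $\langle\ell,u_j\rangle\ge0$ for all $j$. Since $0\in\operatorname{conv}\{u_j\}$, equality holds for some $j$. For that $j$, the function

$$
w\mapsto\langle s_j\ell-b_j,w\rangle-\|w\|
$$

attains its maximum over $K_j$ at the interior point $-b_j$. Its gradient there is $s_j\ell$, so $\ell=0$. Part 2 of Lemma 5.2 now gives $n\ge(m_0+1)d$. □

### 5.2 Upper bound

Proposition 4.1 settles reversible teachers when $m\ge m_0+d$. The remaining cases use $m_0d+k$ inputs with $0\le k<d$. We take $n_q=d$, with these exceptions:

| Value of $k$ | Exceptional counts |
|---|---|
| $2\le k<d$ | $n_0=k$ |
| $k=1$ | $n_0=2,\ n_1=d-1$ |
| $k=0$ | $n_0=2,\ n_1=n_p=d-1$ |

Each row gives $m_0d+k$ inputs in total. Every count is at least $2$ because $d\ge3$, so Lemma 4.3 applies.

**Lemma 5.4.** *Let $d\ge3$ and $0\le k<d$. If $k\ge1$, assume (G2) and (G3). There is $(X^*,\lambda^*)\in\mathcal O$, where $\lambda^*$ is a multiplier with $\ell=0$, such that the square linear map*

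$$
L_J:\lambda\mapsto\big(g,\ (\langle\ell,u_j\rangle)_{j\in J}\big)
$$

*is invertible at $X^*$ for every set $J$ of $k$ teacher indices.*

**Proof:** Compute $L_J$ with $z_i$ in place of $x_i$, each index keeping its assigned sector. Near $z^0$ this only rescales the columns by nonzero factors. Now $\det L_J$ is a polynomial on $\mathcal Z$. It suffices to show, for each $J$, that it is nonzero somewhere. The product of these polynomials is then nonzero at points arbitrarily near $z^0$.

Choose subspaces $W_q\ni Y_q$ of dimension $n_q$. Let the vectors assigned to $S_q$ be a basis of $W_q$ summing to $Y_q$. By the computation in Lemma 4.2, an element of $\ker L_J$ has sector sums $\gamma_q\ell\in W_q$. Hence

$$
\ell\in W_0\cap W_1\cap W_p\cap\{u_j:j\in J\}^\perp. \tag{7}
$$

If this intersection is zero, all sector sums vanish and the kernel is trivial. Recall that $Y_0=c_1$ and $Y_1=c_2-c_1$.

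- If $k\ge2$, then $\{u_j:j\in J\}^\perp$ has codimension $k$ by (G2), and it does not contain $c_1$ by (G3). Take $W_0$ to be a complement of it that contains $c_1$.
- If $k=1$ and $J=\{j\}$, choose $v\notin\operatorname{span}\{c_1,c_2\}$ with $\langle v,u_j\rangle\ne0$. Let $W_0=\operatorname{span}\{c_1,v\}$. Let $W_1$ be a hyperplane containing $c_2-c_1$ and $v$, but not $c_1$. Then $W_0\cap W_1=\mathbb Rv$.
- If $k=0$, choose $v\notin\operatorname{span}\{c_1,c_2\}\cup\mathbb RY_p$, and define $W_0,W_1$ in the same way. Let $W_p$ be a hyperplane containing $Y_p$ but not $v$.

In each case the intersection in (7) is zero. □

**Proof of the upper bound for one-sided teachers:** Apply Lemma 5.4 with $k=0$, and choose $v$ with $\langle v,u_j\rangle>0$ for all $j$. In each sector $S_q$, add $\varepsilon\gamma_qv$ to one of the vectors $\lambda_i^*x_i^*$.

For small $\varepsilon>0$, the new pair $(X,\lambda)$ lies in $\mathcal O$, and $L_\emptyset$ is still invertible. By Lemma 4.2, $\lambda$ is a multiplier with $\ell=\varepsilon v$. Moreover,

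$$
\|\ell-u_j\|^2=1-2\varepsilon\langle v,u_j\rangle+\varepsilon^2\|v\|^2<1\qquad\text{for all }j.
$$

The unique multiplier depends continuously on the inputs. So membership in $\mathcal O$ and the inequalities $\|\ell-u_j\|<1$ hold on an open set of inputs.

On this set, Lemma 4.3 gives $|\eta(w)|\le\|w\|$, with equality only along the $+b_j$. By (2), all neurons of a minimum-norm solution of any width point along the $+b_j$. Since $\lambda\mapsto g$ is onto, (4) gives $f=f^*$. Thus $N(m)\le m_0d$. □

**Proof of the upper bound for reversible teachers:** Let $m=m_0+k$ with $0\le k<d$, and assume (G2) and (G3). Take $(X^*,\lambda^*)$ from Lemma 5.4.

*Step 1: at $X^*$, every interpolant of width $m$ and cost at most $A$ has a nonzero neuron along each $+b_j$.*

Lemma 4.3 and (2), applied with $\lambda^*$, show that such an interpolant has the form

$$
f(x)=\sum_js_j\big[\alpha_j\sigma(\langle b_j,x\rangle)+\alpha_j'\sigma(-\langle b_j,x\rangle)\big],
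$$

where $\alpha_j,\alpha'_j\ge0$ are the total costs of its neurons along $b_j$ and $-b_j$. So $h=f-f^*$ has the form (3), with $\xi_j=s_j(\alpha_j+\alpha'_j)-a_j$ and $v=-\sum_j\alpha_j'u_j$.

Reversibility and (G2) give $m_0\ge d+1\ge4$, so some $S_q$ contains $d$ inputs. They are linearly independent, since a dependence within one sector would lie in $\ker L_J$. Therefore $h$ vanishes on that sector.

On an adjacent sector of the chain, $h$ equals $\pm\xi_j\langle b_j,\cdot\rangle$, where $b_j^\perp$ is the wall between the two. That sector contains an input, which is off the wall, so $\xi_j=0$. Continuing along the chain in both directions gives $\xi=0$ and $v=0$. That is,

$$
\alpha_j+\alpha_j'=|a_j|,\qquad \sum_j\alpha_j'u_j=0. \tag{8}
$$

Let $S=\{j:\alpha_j=0\}$ and $F=\{j:\alpha_j>0,\ \alpha_j'>0\}$. The student has at least $m_0+|F|$ neurons, so $|F|\le k<d$. By (8), $\sum_{j\in S}a_jb_j\in\operatorname{span}\{b_j:j\in F\}$. Condition (G2) forces $S=\emptyset$.

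*Step 2: for $X$ near $X^*$, every minimum-norm solution has a nonzero neuron with direction in each cap $U_j^+$.*

Otherwise there are an index $j$, a sequence of inputs tending to $X^*$, and minimum-norm solutions with no such neuron in $U_j^+$. Their costs are at most $A$, so a subsequence converges, with constant signs $e_l$. The limit interpolates on $X^*$ and has cost at most $A$. By Step 1 it has a nonzero neuron along $b_j$. This is a contradiction, since $U_j^+$ is open.

*Step 3: the remaining neurons cannot be reversed.*

For each $J$ of size $k$ and each $X$ near $X^*$, define a multiplier $\lambda^J$ by

$$
L_J\lambda^J=\big((u_j)_{j\le m_0},\ (\varepsilon)_{j\in J}\big).
$$

At $X^*$, it differs from $\lambda^*$ by $O(\varepsilon)$. Also $\ell=\varepsilon v_J$ there, for a fixed vector $v_J$ with $\langle v_J,u_j\rangle=1$ for $j\in J$. Fix $\varepsilon>0$ small enough, and then shrink the neighborhood of $X^*$. For every $X$ in it and every $J$, we have

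$$
(X,\lambda^J)\in\mathcal O,\qquad \|\ell(\lambda^J)-u_j\|<1\quad(j\in J).
$$

Take any minimum-norm solution for such an $X$. By Step 2, at least $m_0$ of its neurons lie in the caps $U_j^+$, so it occupies at most $k$ of the caps $U_j^-$. Choose $J$ of size $k$ containing their indices.

For the multiplier $\lambda^J$, Lemma 4.3 gives $|\eta(w_l)|\le\|w_l\|$ for every neuron of this solution, with equality only along the $+b_j$. By (2), all its neurons point along the $+b_j$. Since $L_J$ is invertible, $\lambda\mapsto g$ is onto, and (4) gives $f=f^*$.

Hence an open set of $m_0d+k$ inputs recovers the teacher at width $m_0+k$. This completes the proof of Theorem 5.1. □

**Remark 5.5.**

1. Only null sets and open sets enter the proofs. The theorem therefore holds for any input distribution with an almost everywhere positive density on the sphere, and by homogeneity for nondegenerate Gaussian inputs.
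2. Take a reversible teacher satisfying (G1)–(G3), and $n=m_0d+k$ with $0\le k<d$. With positive probability, the student of width $m_0+k$ has zero test loss. On almost every such training set, adding one neuron strictly lowers the minimum norm and makes the test loss positive.
3. For $d=2$ under (G1), Proposition 4.1 and the lower bound give $2m_0\le N(m)\le2m_0+2$. The upper value is exact for reversible teachers when $m\ge m_0+2$. We have not settled the other planar cases.

## 6 Examples

**Linearly independent teachers.** These are one-sided and satisfy (G1), whatever their output signs. For $d\ge3$ their threshold is exactly $m_0d$ at every width. This includes the orthogonal teachers of Akiyama and Suzuki [2021].

**Random teachers.** Let $d\ge3$, fix the output weights, and draw the $b_j$ independently and uniformly. By Wendel [1962], the teacher is one-sided with probability

$$
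2^{-(m_0-1)}\sum_{i=0}^{d-1}\binom{m_0-1}{i}.
$$

Let $d\to\infty$ with $m_0/d\to c$. With probability tending to one, the first case of (1) applies if $c<2$, and the second applies if $c>2$.

**A fixed number of inputs per sector.** A teacher with two neurons has four sectors and satisfies (G1). If $d>2K$, then $4K<2d$, so almost every placement of exactly $K$ inputs in each sector fails to recover it. In particular, the three-input condition of Song and Lee does not extend unchanged to $d\ge7$.

**The role of (G1).** Take three planar directions at mutual angle $2\pi/3$, as in the experiment of Song and Lee, and set $a_j=1$. Then $b_1+b_2+b_3=0$, so the teacher is reversible and violates (G1). We also have

$$
\sum_j\sigma(\langle b_j,w\rangle)=\max_j|\langle b_j,w\rangle|.
$$

Split each term into two equal parts, and move the two inputs slightly to either side of $b_j$. On an open set of such inputs, the coefficients can be adjusted slightly so that the $j$th pair still sums to $b_j$. This gives a multiplier with $\ell=0$, and the proof of Lemma 4.3 applies.

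By (2), the error of a minimum-norm solution has the form (3). It vanishes at two independent inputs in each sector where a single neuron is active, so $\xi_jb_j+v=0$ for $j=1,2,3$. Hence $v=0$ and $\xi=0$. Thus $N(m)\le6$ at every width, whereas a reversible planar teacher with three neurons that satisfies (G1) needs $8$ inputs when $m\ge5$. The lower bound therefore fails without a genericity assumption.

## 7 Conclusion

For almost every bias-free one-hidden-layer ReLU teacher with at least two neurons, in dimension $d\ge3$, we have found the exact number of random inputs at which minimum-norm recovery first has positive probability, at every student width. It is $m_0d$ for one-sided teachers. When reversed neurons are possible, it grows by one for each extra student neuron until it reaches $(m_0+1)d$.

The remaining planar cases are open, as is the threshold for teachers with rational relations among their directions. Our proof gives no useful estimate of the recovery probability at the threshold. It would be interesting to know how this probability grows with $n$, and whether reversibility still matters once recovery becomes likely.
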